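\documentclass{article}
\usepackage[vmargin=20mm,hmargin=32mm]{geometry}
\usepackage{amssymb,amsmath,amsthm,bm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\w{\bm w}\def\rr{\bm r}\def\p{\bm p}\def\q{\bm q}\def\z{\bm z}
\def\x{\bm x}\def\y{\bm y}\def\vu{\bm u}\def\vv{\bm v}\def\vb{\bm b}
\def\vc{\bm c}\def\ve{\bm e}\def\vpi{\bm\pi}\def\vphi{\bm\phi}
\def\A{\mathbf A}\def\B{\mathbf B}\def\I{\mathbf I}\def\R{\mathbb R}
\def\Nex{N_{\rm ex}}\def\eps{\epsilon}
\DeclareMathOperator{\diag}{diag}

\title{Gradient Descent with Fletcher--Reeves Momentum Can Explode on Quadratics: Learning Rate Warm-up and Fixed Rates below $2/L$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Ye proposed gradient descent with Fletcher--Reeves momentum and a prescribed learning rate (FRGD), and reported that this momentum tolerates larger learning rates than a constant one. We prove three limits to this tolerance, all on strongly convex quadratics with exact gradients. First, whenever the Hessian is not a multiple of the identity, and from almost every starting point, every sufficiently long linear warm-up to a given peak rate makes FRGD diverge doubly exponentially. For a warm-up of length $K$, the explosion comes after $\Theta(K^{1/3})$ steps, when the learning rate is only $\Theta(K^{-2/3})$. Second, consider schedules of size $K^{-2}$ with a fixed positive, piecewise smooth profile over $K$ steps. FRGD descends throughout these steps on each quadratic, for large $K$, if and only if the profile never increases. Third, FRGD explodes on an open set of quadratics and starting points with a fixed learning rate strictly below $2/L$, where $L$ is the largest eigenvalue. Gradient descent converges at such a rate with any constant momentum in $[0,1)$. The margin below $2/L$ that we obtain is not explicit.
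\end{abstract}

\section{Introduction}
Given a symmetric positive definite matrix $\A\in\R^{d\times d}$ with extreme eigenvalues $\mu\le L$, consider
\begin{equation}\label{eq:quad}
\min_{\w\in\R^d} f(\w):=\tfrac12\w^T\A\w .
\end{equation}
This is the standard model for deciding which learning rates an optimizer tolerates. With $\rr_n=\nabla f(\w_n)$ and $\p_0=\rr_0$, gradient descent (GD) with momentum reads
\begin{equation}\label{eq:mom}
\p_n=\rr_n+\beta_n\p_{n-1},\qquad \w_{n+1}=\w_n-\alpha_n\p_n .
\end{equation}
For constant $\beta_n=\beta\in[0,1)$ and $\alpha_n=\alpha>0$, it converges on \eqref{eq:quad} from every start exactly when $\alpha L<2(1+\beta)$ \cite{polyak}. Changing finitely many $\alpha_n$ does not affect this. In particular, it does no harm to raise the learning rate gradually at the start. Such a \emph{warm-up} is a common precaution when the target rate is large \cite{goyal}.

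Wang and Ye \cite{wy} remove the hyperparameter $\beta$ by using the Fletcher--Reeves (FR) coefficient $\beta_n=\|\rr_n\|^2/\|\rr_{n-1}\|^2$ \cite{fr} without a line search. They call the method FRGD and prove two results for a fixed rate $\alpha$. Their Theorem~1 gives descent during the first $K$ steps if $\alpha$ is at most a problem-dependent multiple of $K^{-2}$. Their Theorem~2 states that, on \eqref{eq:quad},
\begin{equation}\label{eq:wy}
\|\rr_n\|\le 2(1+K_n)\Big(\frac{\sqrt{L/\mu}-1}{\sqrt{L/\mu}+1}\Big)^n\|\rr_0\|
\end{equation}
whenever $\rr_0,\dots,\rr_n$ are linearly independent, where $K_n$ depends on the trajectory. This bound has no explicit condition on $\alpha$, which they offer as a possible reason for the large learning rates that succeed in their experiments. Those experiments use decreasing schedules, and they ask whether the momentum can be combined with adaptive step sizes. This leads to the question studied here: to which learning rates and schedules can guarantees for FRGD be extended?

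\subsection{Our Contributions}
We show that obstructions already occur on \eqref{eq:quad}.
\begin{itemize}[leftmargin=*]
\item A long enough polynomial warm-up makes FRGD explode on every non-isotropic quadratic, from almost every start. The largest peak rate that $K$ warm-up steps can reach is asymptotic to $C_*K^{-2}$, with $C_*$ depending on the instance (Theorem~\ref{thm:warm}). So the order $K^{-2}$ in \cite[Theorem~1]{wy} cannot be improved in any guarantee that covers warm-up.
\item Among positive, piecewise smooth schedules of order $K^{-2}$, with $K$ large, exactly the non-increasing ones give $K$ steps of descent on every quadratic. Any increase causes an explosion on some quadratic in two variables (Theorem~\ref{thm:dich}).
\item With a fixed learning rate, the range of $\alpha L$ that is safe on all quadratics is strictly smaller for FRGD than for plain GD (Theorem~\ref{thm:fixed}).
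\end{itemize}

\subsection{Related Works}
The classical convergence theory of the FR method relies on line searches \cite{zout,albaali}, as do the worst-case bounds of Das Gupta et al.\ \cite{dasgupta}. Sun and Zhang \cite{sunzhang} replace the search by a formula for $\alpha_n$ that depends on the current direction, and Dai \cite{dai} studies several conjugate gradient methods with constant step sizes. Hao et al.\ \cite{hao} combine conjugate gradient momentum with an adaptive learning rate in deep learning. They cap the momentum and observe divergence when the cap exceeds one. The closest work to ours is \cite{wy}. We know of no earlier proof that FRGD can diverge on a strongly convex quadratic with all learning rates below $2/L$. The known counterexamples for constant momentum in its stable range \cite{lrp,gtd} use specially built nonquadratic functions.

Several of our tools are classical. Dividing $\p_n$ by $\|\rr_n\|^2$ is standard in the analysis of the FR method \cite{zout,albaali}, and the time scale $\sqrt\alpha$ is the usual one for momentum methods \cite{sbc}. The limit that we find is C.~Neumann's system on the sphere with a time-dependent mass. For that system, its Uhlenbeck integrals and its relation to Hill's equation, see Moser \cite{moser}. We also use the Lyapunov--Perron construction of stable manifolds and a shooting argument in the style of Wa\.zewski; see \cite{hartman}.

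\subsection{Organization}
Section~\ref{sec:alg} derives the small learning rate limit of FRGD and illustrates it by an example. Section~\ref{sec:theory} states the results, and Section~\ref{sec:end} lists open questions. All proofs are in the appendix.

\subsection{Notations}
Bold letters denote vectors and matrices, $\|\cdot\|$ is the Euclidean norm, and $\ve_j$ is the $j$th coordinate vector. The minimizer is always placed at the origin. We write $\rho_n=\|\rr_n\|^2$. The letter $c$ denotes positive constants, and $a\asymp b$ means that $a/b$ lies between two such constants.

\section{Algorithm: FRGD with a Learning Rate Schedule}\label{sec:alg}
\subsection{Normalized Momentum and Explosion}
By FRGD we mean \eqref{eq:mom} with $\beta_n=\rho_n/\rho_{n-1}$, stopped if a gradient vanishes. In terms of $\q_n=\p_n/\rho_n$ and $\q_{-1}=\mathbf 0$, it becomes
\begin{equation}\label{eq:q}
\q_n=\q_{n-1}+\rr_n/\rho_n,\qquad \w_{n+1}=\w_n-\alpha_n\rho_n\q_n .
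\end{equation}
We say that FRGD \emph{explodes by step $N$} if
\[
\|\w_{N+k+1}\|\ge 2^{2^k}\|\w_{N+k}\|>0\qquad\text{for all }k\ge0,
\]
and we denote the least such $N$ by $\Nex$.

\subsection{The Small Learning Rate Limit}
Let $\alpha_n=h^2a((n+1)h)$ for a profile $a$. Then \eqref{eq:q}, written for $(\w_n,h\q_n)$, is a one-step scheme with step $h$ for
\begin{equation}\label{eq:flow}
\dot\w=-a\|\rr\|^2\q,\qquad \dot\q=\rr/\|\rr\|^2,\qquad \rr=\A\w,\qquad (\w,\q)(0)=(\w_0,\mathbf 0).
\end{equation}
The direction $\z=\rr/\|\rr\|$ and the inverse length $\psi=1/\|\rr\|$ can be separated. Consider
\begin{equation}\label{eq:sphere}
\dot\z=a\vpi,\quad \dot\vpi=V\z-\A\z,\qquad \dot\psi=a\chi,\quad\dot\chi=V\psi,\qquad V=\z^T\A\z-a\|\vpi\|^2,
\end{equation}
with $(\z,\vpi,\psi,\chi)(0)=(\rr_0/\|\rr_0\|,\mathbf 0,1/\|\rr_0\|,0)$. The vector field is tangent to the set $\{\|\z\|=1,\ \z^T\vpi=0\}$. On this set $\frac{d}{dt}\|\vpi\|^2=-2\vpi^T\A\z$, so the solution exists for all $t\ge0$. Let $t_*\in(0,\infty]$ be the first zero of $\psi$, and put
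\begin{equation}\label{eq:back}
\rr=\z/\psi,\qquad \A\q=\chi\z-\psi\vpi .
\end{equation}
Differentiation gives $\dot\rr=-a\psi^{-2}\A\q$ and $\dot\q=\psi\z$, so \eqref{eq:back} solves \eqref{eq:flow} on $[0,t_*)$.

Thus $\z$ moves like a particle of mass $1/a$ on the unit sphere in the potential $\frac12\z^T\A\z$, independently of $\psi$. Raising the learning rate feeds energy into this particle. If the energy becomes large, then $V$ is very negative, $\psi$ reaches zero, and the gradient becomes infinite.

\medskip\noindent{\sc Example 2.1:} System \eqref{eq:sphere} also makes sense for $\A=\diag(0,\lambda)$. With $\z=(\sin\theta,\cos\theta)$ and $\vpi=\omega(\cos\theta,-\sin\theta)$, it is a pendulum released from rest:
\begin{equation}\label{eq:pend}
\dot\theta=a\omega,\qquad\dot\omega=\lambda\sin\theta\cos\theta,\qquad\text{so that}\qquad \frac{d}{dt}\omega^2=\frac{\lambda}{a}\,\frac{d}{dt}\sin^2\theta .
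\end{equation}
Here $\psi$ is proportional to $z_1=\sin\theta$, since the two solve the same linear equation with proportional data. Start at $\theta(0)\in(0,\pi/2)$. For constant $a$, the pendulum turns back at $\pi-\theta(0)$. If $a$ is multiplied by more than $1/\cos^2\theta(0)$ as $\theta$ passes $\pi/2$, then $\theta$ reaches $\pi$ and $t_*<\infty$. The required factor is close to one when $\theta(0)$ is small.

\section{Main Theory}\label{sec:theory}
We begin with warm-up of length $K$, peak rate $\alpha>0$ and exponent $m>0$:
\begin{equation}\label{eq:warm}
\alpha_n=\alpha\min\{1,(n+1)/K\}^m .
\end{equation}
The usual linear warm-up is $m=1$.

\begin{theorem}\label{thm:warm}
Let $\A$ be positive definite and not a multiple of $\I$, and let $m>0$. There is an open cone $\mathcal U\subset\R^d$, whose complement has Lebesgue measure zero, such that each $\w_0\in\mathcal U$ has a constant $C_*\in(0,\infty)$ with the following property. Run FRGD on \eqref{eq:quad} with the schedule \eqref{eq:warm}, and let $K\to\infty$ with $\alpha=\alpha(K)$ bounded.
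\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\limsup\alpha K^2<C_*$, then $\max_{n\le K}\|\w_n\|$ stays bounded.
\item If $\liminf\alpha K^2>C_*$, then FRGD explodes for all large $K$, and
\[
\Nex=(1+o(1))\,(C_*K^m/\alpha)^{1/(m+2)}.
\]
\end{enumerate}
\end{theorem}

Part (b) applies to every fixed $\alpha>0$, however small, and to every condition number larger than one. For linear warm-up to a fixed peak, the learning rate at step $\Nex$ is $\Theta(K^{-2/3})$. A gentler warm-up therefore fails at a smaller learning rate. The same happens near the minimizer of a nonquadratic function.

\begin{corollary}\label{cor}
Let $f$ be $C^2$ and strongly convex with minimizer $\mathbf 0$, and suppose that $\A=\nabla^2f(\mathbf 0)$ is not a multiple of $\I$. Fix $\alpha,m>0$ and $\vu\in\mathcal U$. There are $\delta_0,K_0>0$ such that FRGD with the schedule \eqref{eq:warm} explodes from $\w_0=\delta\vu$ whenever $0<\delta<\delta_0$ and $K\ge K_0$.
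\end{corollary}

Next we classify schedules at the scale $K^{-2}$. Let $a$ be a positive function on $[0,1]$ that consists of finitely many pieces, each positive and $C^1$ up to its endpoints. Take $a$ to be left-continuous, continuous at $0$, and equal to $a(1)$ for $t>1$. Step decay is included.

\begin{theorem}\label{thm:dich}
For such a profile, run FRGD on \eqref{eq:quad} with $\alpha_n=K^{-2}a((n+1)/K)$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Suppose that $a$ is non-increasing. For each positive definite $\A$ and $\w_0\ne\mathbf 0$, and all sufficiently large $K$,
\[
\p_n^T\rr_n\ge\|\rr_n\|^2\quad\text{and}\quad f(\w_{n+1})<f(\w_n)\qquad(0\le n<K).
\]
\item Otherwise there is a nonempty open set of pairs $(\A,\w_0)$, with $\A\in\R^{2\times2}$ positive definite, on each of which $\Nex<K$ for all sufficiently large $K$.
\end{enumerate}
\end{theorem}

Part (a) places no restriction on the size of $a$. Part (b) applies to an arbitrarily small increase, even one that follows a large decrease.

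\subsection{Fixed Learning Rates}
We now return to the exact setting of \eqref{eq:wy}.

\begin{theorem}\label{thm:fixed}
There are absolute constants $\bar\alpha<2$, $d_0$ and $N_0$ with the following property. Whenever $\alpha L\ge\bar\alpha$ and $d\ge d_0$, there are a positive definite $\A\in\R^{d\times d}$ with largest eigenvalue $L$ and a point $\w_0$ such that FRGD with the fixed rate $\alpha$ explodes by step $N_0$, on every pair in a neighborhood of $(\A,\w_0)$.
\end{theorem}

The vector $\rr_n$ is a polynomial in $\A$ of exact degree $n$ applied to $\rr_0$. Hence $\rr_0,\dots,\rr_{d-1}$ are independent for generic pairs in this neighborhood, and \eqref{eq:wy} applies for all $n<d$. Since $d$ is arbitrary, the factor $K_n$ can grow doubly exponentially even at a learning rate for which GD converges.

The mechanism differs from that of Theorem~\ref{thm:warm}. When the eigenvalues of $\alpha\A$ cluster just below $2$, there are orbits on which $-\log\rho_n$ follows the phase of the characteristic function of the cluster's spectral weights. We choose weights for which this phase runs far backwards. One additional small eigenvalue then turns the temporary growth into an explosion. The construction needs a large dimension and a large condition number, and it gives no useful numerical value for $2-\bar\alpha$.

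\section{Concluding Remarks}\label{sec:end}
With exact gradients, FR momentum loses two guarantees that constant momentum has on quadratics: insensitivity to warm-up, and convergence for all $\alpha L<2$. Theorem~\ref{thm:dich} suggests that an adaptive step size for FRGD should either never increase or be paired with a safeguard, such as a restart or a cap on $\beta_n$. Our results do not cover such variants, and they do not contradict the stochastic experiments of \cite{wy}.

Two questions remain. What is the supremum of the fixed values of $\alpha L$ that are safe on all quadratics? For $\alpha_0L$ below an absolute constant, does Theorem~\ref{thm:dich}(a) hold for every non-increasing schedule and every $n$?

\appendix
\section{Proof of Main Theorems}
We start with a criterion for explosion and a lemma that passes from \eqref{eq:sphere} to FRGD. Symbols introduced inside a proof are local to it.

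\begin{lemma}\label{lem:ex}
Let $f$ be $C^1$ and $\mu$-strongly convex with minimizer $\mathbf 0$, and put $X_n=-\mu\,\q_n^T\w_n$. If $\alpha_n\ge\underline\alpha>0$ for $n\ge n_0$ and $X_{n_0}\ge\sqrt{2/(\underline\alpha\mu)}$, then
\[
\Nex\le n_0+2+4/(\underline\alpha\mu X_{n_0}).
\]
\end{lemma}
\begin{proof}
We have $\|\nabla f(\w)\|\ge\mu\|\w\|$. If $n\ge n_0$ and $X_n>0$, then \eqref{eq:q} gives
\begin{align*}
\w_{n+1}^T\w_n&=\|\w_n\|^2+\alpha_n\rho_nX_n/\mu\ge(1+\underline\alpha\mu X_n)\|\w_n\|^2,\\
X_{n+1}&=X_n+\mu\alpha_n\rho_n\|\q_n\|^2-\mu\,\rr_{n+1}^T\w_{n+1}/\rho_{n+1}\ge X_n+\underline\alpha\mu X_n^2-1 .
\end{align*}
By induction, $x_n=\underline\alpha\mu X_n/2$ satisfies $x_{n+1}\ge x_n+x_n^2$ and $\|\w_{n+1}\|\ge(1+2x_n)\|\w_n\|$ for all $n\ge n_0$. While $x_n\le1$, we have $1/x_{n+1}\le1/x_n-1/2$. Hence $x_N\ge2$ for some $N\le n_0+2+2/x_{n_0}$, and then $x_{N+k}\ge2^{2^k}$.
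\end{proof}

\begin{lemma}\label{lem:lim}
Let $a\ge0$ be piecewise continuous, and fix $T>0$ and $\w_0\neq\mathbf 0$. Consider a sequence of runs of FRGD on \eqref{eq:quad} with $h\to0$ and $\alpha_n=h^2a((n+1)h)$ for $(n+1)h\le T$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $T<t_*$, then $(\w_n,h\q_n)-(\w,\q)(nh)\to0$ uniformly for $nh\le T$.
\item If $t_*<T$, and $\alpha_n\ge\underline ah^2$ for all $n\ge t_*/(2h)$ with a fixed $\underline a>0$, then $h\Nex\to t_*$.
\end{enumerate}
Both statements remain true if the runs use $C^1$, $\mu$-strongly convex functions with minimizer $\mathbf 0$ whose gradients converge to $\A\w$ locally uniformly, where $\mu>0$ is fixed.
\end{lemma}
\begin{proof}
(i) On $[0,T]$ the solution of \eqref{eq:flow} stays in a compact subset of $\{\w\ne\mathbf 0\}$, near which the vector field is Lipschitz in the state. The local errors of \eqref{eq:q} sum to $o(1)$, including those caused by the jumps of $a$ and by the perturbed gradients. The discrete Gronwall inequality gives the claim.

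(ii) Let $X=-\mu\q^T\w$. Then $\dot X=\mu a\|\rr\|^2\|\q\|^2+O(1)$, and \eqref{eq:back} gives $\|\rr\|\|\A\q\|\ge|\chi|/\psi$. Since $(\psi,\chi)$ is a nonzero solution of a linear system, $\chi(t_*)\neq0$. Also $\psi=O(t_*-t)$, and $a\ge\underline a$ almost everywhere near $t_*$. Therefore $X(t)\to+\infty$ as $t\uparrow t_*$.

Fix $t<t_*$ close to $t_*$ and let $n_0=\lfloor t/h\rfloor$. By (i), $hX_{n_0}\to X(t)$, so Lemma~\ref{lem:ex} gives $\limsup h\Nex\le t+4/(\underline a\mu X(t))$. Part (i) also gives $\|\w_{n+1}\|/\|\w_n\|\to1$ uniformly for $n<n_0$, so $\liminf h\Nex\ge t$. Let $t\uparrow t_*$.
\end{proof}

For the profiles used below, $a$ is bounded away from zero near any positive time. Thus $\psi$ changes sign at a finite $t_*$, and the condition $t_*<T$ is open in the matrix $\A$ and the initial data of \eqref{eq:sphere}.

\begin{proof}[\bf Proof of Theorem~\ref{thm:warm}]
Take $a(t)=t^m$ and $\mathcal U=\{\w_0\ne\mathbf 0:t_*<\infty\}$. This is an open cone. Put
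\[
C_*=t_*^{m+2},\qquad h=(\alpha/K^m)^{1/(m+2)}.
\]
Then $h\to0$, $\alpha_n=h^2a((n+1)h)$ for $n<K$, and $(Kh)^{m+2}=\alpha K^2$. So (a) and (b) follow from Lemma~\ref{lem:lim}. It remains to prove that $t_*<\infty$ for almost every start.

The solution $\z$ stays in the span of the projections of $\rr_0$ onto the eigenspaces of $\A$. By polar coordinates in each eigenspace, we may assume $\A=\diag(\lambda_1,\dots,\lambda_d)$ with $\lambda_1<\dots<\lambda_d$ and $d\ge2$. We may also assume that $\z(0)$ lies in the hemisphere $\Omega=\{\|\z\|=1,\ z_d>0\}$. Let primes denote derivatives in $\tau=\int_0^t\sqrt a$, and let $s=m/(m+2)$. Then
\begin{equation}\label{eq:tau}
\z''-\frac s\tau\z'=V\z-\A\z,\qquad\psi''-\frac s\tau\psi'=V\psi,\qquad V=\z^T\A\z-\|\z'\|^2 .
\end{equation}
The energy $H=\|\z'\|^2+\z^T\A\z$ satisfies $H'=(2s/\tau)\|\z'\|^2$.

\smallskip\noindent\emph{Step 1: energy above $\lambda_d$ forces a zero of $\psi$.}
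We have $H'\ge(2s/\tau)(H-\lambda_d)$. If $H$ ever exceeds $\lambda_d$, then $H\to\infty$ and $V\to-\infty$. If $\psi$ stayed positive, $k=\psi'/\psi$ would satisfy
\[
k'=V+sk/\tau-k^2\le-1-k^2/2
\]
for all large $\tau$. No function does so on a half-line. It therefore suffices to show that the relatively closed set
\[
\mathcal E=\{\z(0)\in\Omega:\ H(\tau)\le\lambda_d\text{ for all }\tau\}
\]
has measure zero.

In Steps 2 and 3 we consider orbits starting in $\mathcal E$. Put $\y=(z_1,\dots,z_{d-1})$, $Y=\|\y\|^2$, $P=\lambda_d-\z^T\A\z$ and $\gamma=\lambda_d-\lambda_{d-1}$. Then $\gamma Y\le P\le\lambda_dY$ and $\|\z'\|^2\le P$. By \eqref{eq:tau}, $\z''$ and $\z'''$ are bounded for $\tau\ge1$, uniformly over $\mathcal E$. Moreover $V\ge\lambda_d-2P$, so
\[
Y''=2\|\y'\|^2+\frac{2s}{\tau}\y^T\y'+2\sum_{j<d}(V-\lambda_j)z_j^2\ge\Big(2\gamma-4\lambda_dY-\frac{s^2}{2\tau^2}\Big)Y .
\]
Thus $Y''\ge\gamma Y$ when $Y\le Y_0:=\gamma/(8\lambda_d)$ and $\tau\ge s/\sqrt\gamma$. On an interval $[T,T']$ where both conditions hold, the maximum principle gives
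\begin{equation}\label{eq:max}
Y(\tau)\le Y(T)e^{-\sqrt\gamma(\tau-T)}+Y(T')e^{-\sqrt\gamma(T'-\tau)} .
\end{equation}

\noindent\emph{Step 2: there are arbitrarily large $T$ with $Y(T)<T^{-2}$.}
Let $W_j=z_dz_j'-z_jz_d'$ and consider the Uhlenbeck expression
\[
F=z_d^2+\sum_{j<d}\frac{W_j^2}{\lambda_d-\lambda_j}.
\]
We have $W_j'=sW_j/\tau+(\lambda_d-\lambda_j)z_jz_d$ and $\sum_{j<d}W_jz_j=-z_d'$. Hence $F'=(2s/\tau)(F-z_d^2)\ge0$, and $F\ge z_d(0)^2>0$.

Let $\tau_0=2$, $\tau_{k+1}=\tau_k+6\gamma^{-1/2}\log\tau_k$ and $I_k=[\tau_k,\tau_{k+1}]$. Then $\tau_k=O(k\log k)$, so $\sum1/\tau_k=\infty$. Since $H$ is bounded, $\int^\infty\|\z'\|^2d\tau/\tau<\infty$. Therefore $\int_{I_k}\|\z'\|^2\to0$ along a subsequence. The bounds on $\z''$ and $\z'''$ imply that $\z'$, and then $\z''$, tend to zero uniformly on these intervals. By \eqref{eq:tau}, $\z$ approaches the set $\{\pm\ve_j\}$ uniformly on them. Since $z_d^2=F-o(1)$ there, only $\pm\ve_d$ is possible. So $Y\le Y_0$ on $I_k$ for large $k$ in the subsequence, and \eqref{eq:max} gives $Y\le2Y_0\tau_k^{-3}$ at the midpoint. This proves the claim.

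\smallskip\noindent\emph{Step 3: trapping.}
We show that there is $T_1$, independent of the orbit, such that
\begin{equation}\label{eq:trap}
T\ge T_1,\quad Y(T)<T^{-2}\quad\Longrightarrow\quad Y(\tau)\le Y(T)\ \text{ for all }\tau\ge T.
\end{equation}
Suppose that $Y$ first reaches $Y_0$ at a time $T'>T$. Put $\sigma=T$ if $T'\le2T$, and $\sigma=3T'/4$ otherwise. For large $T_1$ we have $Y(\sigma)\le4/T'^2$ in both cases, using \eqref{eq:max} in the second. Since $H$ is non-decreasing,
\[
\lambda_d-H(T')\le\lambda_d-H(\sigma)\le P(\sigma)\le4\lambda_d/T'^2 .
\]
It follows that $\|\z'(T')\|^2=P(T')-(\lambda_d-H(T'))\ge\gamma Y_0/2$. As $\z''$ is bounded, $H(T'+1)-H(T')\ge c/T'$. For large $T_1$ this makes $H$ exceed $\lambda_d$, a contradiction. So $Y<Y_0$ on $[T,\infty)$, and letting $T'\to\infty$ in \eqref{eq:max} proves \eqref{eq:trap}.

\smallskip\noindent\emph{Step 4: $\mathcal E$ is locally the zero set of an analytic map.}
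Near $\pm\ve_d$, use the coordinates $\x=(\y,\y')$. The equation becomes $\x'=\mathbf L\x+\mathcal N(\tau,\x)$, where $\mathbf L$ has the eigenvalues $\pm\sqrt{\lambda_d-\lambda_j}$, $j<d$. The term $\mathcal N$ is holomorphic in $\x$ near $\mathbf 0$, vanishes at $\mathbf 0$, and has derivative $O(\|\x\|+1/\tau)$. Let $\mathbf P_s,\mathbf P_u$ be the stable and unstable projections of $\mathbf L$, and consider
\[
\x(\tau)=e^{\mathbf L(\tau-T)}\bm\xi+\int_T^\tau e^{\mathbf L(\tau-\sigma)}\mathbf P_s\mathcal N(\sigma,\x(\sigma))\,d\sigma-\int_\tau^\infty e^{\mathbf L(\tau-\sigma)}\mathbf P_u\mathcal N(\sigma,\x(\sigma))\,d\sigma .
\]
Fix a small $R>0$. For all large $T$, and complex $\bm\xi$ in the stable subspace with $\|\bm\xi\|<cR$, the right side is a uniform contraction of the ball $\sup_{\tau\ge T}\|\x\|\le R$. Its fixed point $\x_{\bm\xi}$ is holomorphic in $\bm\xi$ and solves the differential equation. Conversely, by variation of constants, every solution that stays in this ball satisfies the integral equation with $\bm\xi=\mathbf P_s\x(T)$.

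Given a point of $\mathcal E$, use Step 2 to choose a large $T$ with $Y(T)<T^{-2}$. This inequality and $\|\mathbf P_s\x(T)\|<cR$ hold for all starts in a connected neighborhood $U$ of the point. On $U$, define the real analytic map
\[
\Phi(\z(0))=\x(T)-\x_{\mathbf P_s\x(T)}(T).
\]
An orbit from $\mathcal E\cap U$ has $\|\x(\tau)\|=O(1/T)$ for $\tau\ge T$ by \eqref{eq:trap}, so $\Phi=0$. Conversely, if $\Phi=0$, then $H$ is bounded, and Step 1 shows that the start lies in $\mathcal E$. Thus $\mathcal E\cap U=\{\Phi=0\}$.

\smallskip\noindent\emph{Step 5: conclusion.}
By the identity theorem, the interior of $\mathcal E$ is closed in the connected set $\Omega$. So either $\mathcal E=\Omega$, or no map $\Phi$ vanishes identically. In the second case $\mathcal E$ has measure zero.

Suppose that $\mathcal E=\Omega$. Then \eqref{eq:trap} applies with $T=T_1$ to all starts near the equilibrium $\ve_d$. Differentiate with respect to the start at $\ve_d$, in the direction $\ve_1$. We find that the solution of
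\[
\dot u=av,\qquad\dot v=(\lambda_d-\lambda_1)u,\qquad u(0)=1,\quad v(0)=0
\]
never exceeds its value at $\tau=T_1$. This is impossible, because $u$ is strictly increasing.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor}]
The points $\w_n/\delta$ are the FRGD iterates for $\delta^{-2}f(\delta\,\cdot)$ started at $\vu$. These functions have the same strong convexity constant as $f$, and their gradients converge locally uniformly to $\A\w$ as $\delta\to0$. Lemma~\ref{lem:lim}(ii) therefore gives explosion eventually along every sequence with $\delta\to0$ and $K\to\infty$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:dich}]
We use Lemma~\ref{lem:lim} with $h=1/K$ and $T=1$.

(a) By \eqref{eq:back}, $\frac{d}{dt}\q^T\A\q=2\psi\chi=a^{-1}\frac d{dt}\psi^2$. Hence $E=\psi^2/a-\q^T\A\q$ satisfies $dE=\psi^2\,d(1/a)\ge0$, including at the jumps of $a$. So $\psi^2\ge aE(0)>0$ and $t_*>1$.

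Put $J_n=\q_n^T\rr_n$, so that $J_0=1$. By \eqref{eq:q} and Lemma~\ref{lem:lim}(i),
\[
J_{n+1}-J_n=1-\alpha_n\rho_n\q_n^T\A\q_n=(aE/\psi^2)((n+1)h)+o(1)
\]
uniformly for $n<K$. The right side is positive for large $K$, so $J_n\ge1$ for $n\le K$. This is the first inequality. The second follows from
\[
f(\w_n)-f(\w_{n+1})=\tfrac12\alpha_n\p_n^T(\rr_n+\rr_{n+1})=\tfrac12\alpha_n\rho_n(J_n+J_{n+1}-1).
\]

(b) At some $t_0\in(0,1)$, the profile has a positive derivative inside a piece or an upward jump. In either case there are $b,\kappa>0$ and $0<\delta<\min\{t_0,1-t_0\}$ such that
\[
1/a(t)\ge b+\kappa(t_0-t)\ \text{ on }(t_0-\delta,t_0),\qquad 1/a(t)\le b\ \text{ on }(t_0,t_0+\delta).
\]
Consider \eqref{eq:pend} with $\lambda$ large and $\theta(0)\in(0,\pi/4]$. The angle increases until it reaches $\pi/2$. The function $\varphi=\pi/2-\theta$ satisfies $\frac d{dt}(\dot\varphi/a)=-\lambda\sin\varphi\cos\varphi$, and $\sin\varphi\cos\varphi\ge\varphi/2$ on $[0,\pi/4]$. By Sturm comparison, the passage from $\theta=\pi/4$ to $\theta=\pi/2$ takes time $O(\lambda^{-1/2})$.

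The hitting time of $\pi/2$ is continuous in $\theta(0)$ and tends to infinity as $\theta(0)\to0$. So we can choose $\theta(0)$ to make it equal to $t_0$. Let $t_1<t_0$ be the time at which $\theta=\pi/4$. Since $\omega^2=O(\lambda)$ by \eqref{eq:pend}, we have $t_0-t_1\asymp\lambda^{-1/2}$. On $[t_0-\delta,t_1]$ we have $\dot\omega\ge\lambda\theta(t_0-\delta)/2$, and integrating twice shows that $\theta(t_0-\delta)=O(1/\lambda)$. Consequently
\[
\frac{\omega(t_0)^2}{\lambda}\ge\int_{t_0-\delta}^{t_0}\big(b+\kappa(t_0-t)\big)\,d(\sin^2\theta)\ge b+\frac\kappa2(t_0-t_1)-O(\lambda^{-2})\ge b+c\lambda^{-1/2}.
\]
After $t_0$, as long as $\theta\le\pi$ and $t<t_0+\delta$, \eqref{eq:pend} gives $\omega^2/\lambda\ge b\sin^2\theta+c\lambda^{-1/2}$. In particular $\omega\ge c\lambda^{1/4}$, so $\theta$ reaches $\pi$ before $t_0+\delta$ if $\lambda$ is large. Thus $t_*<1$.

Fix such a $\lambda$. The condition $t_*<1$ is open, so it holds for an open set of positive definite matrices near $\diag(0,\lambda)$ and initial gradients $\rr_0$. Take $\w_0=\A^{-1}\rr_0$ and apply Lemma~\ref{lem:lim}(ii).
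\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:fixed}]
The iterates depend on $\alpha$ and $\A$ only through $\alpha\A$, so let $\alpha=1$. Steps 1 and 2 construct a solution of a reduced differential equation. Steps 3--5 construct an orbit of FRGD that follows it and then meets the hypothesis of Lemma~\ref{lem:ex}. Three small parameters are chosen in the order $\delta,\kappa,\eps$.

\smallskip\noindent\emph{Step 1: spectral weights.}
On the unit disc let $F(\zeta)=\exp(-200\arctan\zeta)$. It has real Taylor coefficients, and
\[
|F|\asymp1,\qquad\arg F=100\log\big(|\zeta-i|/|\zeta+i|\big).
\]
For $M>\sup|F|$ put
\[
G(\zeta)=M\frac{1+\zeta^2}{1-\zeta}+F(\zeta)=\sum_{j\ge0}G_j\zeta^j .
\]
The fraction has the coefficients $1,1,2,2,\dots$, so Cauchy's estimate gives $0<G_j\le3M$.

The function $U=(1-\zeta)G/F=M(1+\zeta^2)/F+1-\zeta$ extends continuously to the closed disc and is nonzero at $1$ and $i$. On the open quarter circle between these points, it vanishes only where $M=(\zeta-1)F/(1+\zeta^2)$. The right side is analytic and nonzero on this arc and has unbounded argument, so it is real at only countably many points. We can therefore fix $M$ so that $U$ has no zero on the closed arc. Then, for small $\delta$ and $\zeta=(1-\delta)e^{it}$ with $0\le t\le\pi/2$,
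\[
|G(\zeta)|\asymp(\delta+t)^{-1},\qquad e^{-\arg G(\zeta)}\asymp R(t):=(\pi/2-t+\delta)^{-100}.
\]
Here and below, arguments are continuous in $t$ and vanish at $t=0$. In Steps 1 and 2, constants do not depend on $\delta$.

Let $\nu$ be the probability vector proportional to $G_j(1-\delta)^j$, $0\le j\le\lceil\delta^{-2}\rceil$. Put
\[
\B=\diag(j/2),\qquad\vb=(\sqrt{\nu_j})_j,\qquad\hat\nu(t)=\vb^Te^{2i\B t}\vb=\sum_j\nu_je^{ijt}.
\]
In the $C^1$ norm, $\hat\nu$ differs from $G((1-\delta)e^{it})/G(1-\delta)$ by less than any power of $\delta$. Hence
\begin{equation}\label{eq:nu1}
|\hat\nu(t)|\asymp\delta/(\delta+t),\qquad e^{-\arg\hat\nu(t)}\asymp R(t).
\end{equation}
Since $G$ has a simple pole at $1$, we also have $\hat\nu(\delta x)\to1/(1-ix)$ in $C^1$ on bounded intervals. For small $\delta$, this and \eqref{eq:nu1} give
\begin{equation}\label{eq:nu2}
|\hat\nu|^2\ge\tfrac34\text{ on }[0,\tfrac\delta2],\qquad\tfrac d{dt}|\hat\nu|^2\le-1\text{ on }[\tfrac\delta2,2\delta],\qquad|\hat\nu|^2\le\tfrac14\text{ on }[2\delta,\tfrac\pi2].
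\end{equation}

\noindent\emph{Step 2: the reduced equation.}
Let $\eta=\delta^{10}$ and $\ell=\delta^{50}$. For a state $\x=(\vu,\vv,y,Q)$ with scalar $y,Q$, define
\begin{gather*}
N=\tfrac12(\|\vu\|^2+\|\vv\|^2),\qquad\rho=N+y^2,\qquad C=\vu^T\vv,\qquad D=\vu^T\B\vv,\\
E=-2\ell\rho yQ,\qquad\omega=(Ny^2+C^2)/\rho^2 .
\end{gather*}
Where $\omega>0$, let $g,\tilde g$ be the unique solution of
\begin{equation}\label{eq:g}
y^2g-C\tilde g=E,\qquad Cg+N\tilde g=-D .
\end{equation}
In particular $\tilde g=-(y^2D+CE)/(Ny^2+C^2)$. The reduced equation $\dot\x=\mathcal V(\x)$ is
\begin{equation}\label{eq:red}
\begin{aligned}
\dot\vu&=(g+\tilde g)(\vu+\vv)+\B\vv,&\qquad\dot y&=-2\ell\rho Q,\\
\dot\vv&=(g-\tilde g)(\vv-\vu)-\B\vu,&\dot Q&=2y/\rho,
\end{aligned}
\end{equation}
with $\x(0)=(\vb,\vb,\eta,0)$. We claim that, for small $\delta$, the solution exists on $[0,\pi/2]$ with $\omega>0$, and
\begin{equation}\label{eq:claim}
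\big\|\omega-|\hat\nu|^2\big\|_{C^1[0,\pi/2]}=O(\delta^{14}),\qquad-\sqrt\ell\,(yQ)(\pi/2)>2 .
\end{equation}

By \eqref{eq:g}, the derivative of $\|\vu\|^2-\|\vv\|^2$ is $2g$ times itself. Thus $\|\vu\|=\|\vv\|$, and then $\dot\rho=2g\rho$. The complex vector $\bm\Psi=\vu-i\vv$ satisfies
\[
\dot{\bm\Psi}=i\B\bm\Psi+(1+i)g\bm\Psi+(1-i)\tilde g\,\overline{\bm\Psi}.
\]
With $\Gamma=\int_0^tg$, define $\vphi$ and $S$ by
\[
\bm\Psi=(1-i)e^{(1+i)\Gamma}e^{i\B t}\vphi,\qquad S=\vphi^Te^{2i\B t}\vphi .
\]
Then $\vphi(0)=\vb$ and $\|\dot\vphi\|=\sqrt2|\tilde g|\|\vphi\|$. The identity $\bm\Psi^T\bm\Psi=-2iC$ gives $C=e^{2(1+i)\Gamma}S$. Since $C$ is real and $C(0)=1$, we have $2\Gamma=-\arg S$ as long as $S\neq0$. Hence
\begin{equation}\label{eq:phase}
\rho=(1+\eta^2)e^{-\arg S},\qquad\frac C\rho=\frac{|S|}{1+\eta^2},\qquad\frac N\rho=\frac{\|\vphi\|^2}{1+\eta^2}.
\end{equation}

Consider an initial interval on which $\|\vphi-\vb\|\le\delta^2$. There $|S-\hat\nu|\le3\delta^2$, so \eqref{eq:nu1} and \eqref{eq:phase} give $\rho\asymp R$ and $C\ge c\delta\rho$. From \eqref{eq:red},
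\[
Q(t)=2\eta\int_0^t\frac{ds}{\rho(s)}-4\ell\int_0^t\!\!\int_0^s\frac{\rho(\sigma)}{\rho(s)}Q(\sigma)\,d\sigma\,ds .
\]
As $R$ is increasing and bounded below, this yields
\[
Q=2\eta\int_0^t\rho^{-1}+O(\ell\eta)=O(\eta),\qquad y=O(\eta(1+\ell R)).
\]
Since $\ell^2R\le1$, both $y^2$ and $E$ are $O(\eta^2\rho)$. Also $D=O(\delta^{-2}\rho)$. Therefore $\tilde g=O(\eta^2\delta^{-4})=O(\delta^{16})$, and $\vphi-\vb=O(\delta^{16})$ in $C^1$. This improves the assumed bound, so the solution and all these estimates extend to $[0,\pi/2]$.

It follows that $S-\hat\nu=O(\delta^{14})$ in $C^1$. The first part of \eqref{eq:claim} now follows from \eqref{eq:phase} and $\omega=\frac N\rho(1-\frac N\rho)+(C/\rho)^2$. Finally, $Q\ge c\eta$ on $[1,\pi/2]$ and $\int_1^{\pi/2}\rho\asymp\delta^{-99}$. So $y(\pi/2)\le-c\eta\delta^{-49}$ and $-\sqrt\ell\,(yQ)(\pi/2)\ge c\delta^{-4}$. This proves \eqref{eq:claim}. We fix a small $\delta$, and from now on constants may depend on it.

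\smallskip\noindent\emph{Step 3: a family of initial points.}
For a parameter $\theta$ in a compact subinterval of $(0,\infty)$, let
\[
\Lambda=2+\eps\theta,\qquad\A=\diag(2\I-\eps\B,\ 1/\Lambda,\ \eps^2\ell),\qquad\rr_n=(\vc_n,s_n,y_n).
\]
The gradients satisfy $\rr_1=(\I-\A)\rr_0$ and
\begin{equation}\label{eq:three}
\rr_{n+1}=(\I-\A)\rr_n+\beta_n(\rr_n-\rr_{n-1}).
\end{equation}
If $\beta_1=\hat\beta:=\Lambda+1/\Lambda-2$, then $\rr_2=P(\A)\rr_0$ with $P(\lambda)=(\lambda-\Lambda)(\lambda-1/\Lambda)$. Choose
\[
\vc_0=P(2\I-\eps\B)^{-1}\vb=-\frac2{3\eps}(\B+\theta\I)^{-1}\vb+O(1),\qquad y_0=\frac{\eta}{P(\eps^2\ell)}.
\]
The condition $\beta_1=\hat\beta$ reads $\rr_0^T((\I-\A)^2-\hat\beta\I)\rr_0=0$. Up to $O(\eps)$, the diagonal entries of this matrix are $\frac12,-\frac14,\frac12$ on the three blocks. So the condition determines a unique $s_0>0$, continuous in $\theta$, and $s_0^2=(2+O(\eps))\|\vc_0\|^2$. With this choice,
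\[
\rr_2=(\vb,0,\eta),\qquad\rho_1=(\tfrac32+O(\eps))\|\vc_0\|^2,\qquad\beta_2=O(\eps^2),\qquad\beta_2\rr_1=O(\eps).
\]
Let $\bar B=\vb^T\B\vb>0$. By \eqref{eq:three}, $\rr_3=(-\vb,0,\eta)+O(\eps)$ and $\rho_3=\rho_2-2\eps\bar B-2\beta_2\vc_0^T\vb+O(\eps^2)$. Writing $\beta_n=1+\eps\gamma_n$, we obtain
\[
\gamma_3=2\,\frac{\vb^T(\B+\theta\I)^{-1}\vb}{\vb^T(\B+\theta\I)^{-2}\vb}-\frac{2\bar B}{1+\eta^2}+O(\eps).
\]
The quotient tends to $\infty$ as $\theta\to\infty$. It tends to $0$ as $\theta\to0$, because $\nu_0>0$.

Let $Q_n$ be $\eps$ times the last coordinate of $\q_n$. Define
\begin{gather*}
\vu_k=(-1)^k\vc_{2k+2},\qquad\vv_k=(-1)^{k+1}\vc_{2k+3},\qquad\x_k=(\vu_k,\vv_k,y_{2k+2},Q_{2k+2}),\\
\xi_k=(-1)^k\big(\gamma_{2k+3}-(g+\tilde g)(\x_k)\big).
\end{gather*}
Then $\x_0=\x(0)+O(\eps)$, and \eqref{eq:g} gives $(g+\tilde g)(\x(0))=-\bar B$. Since $\eta<1$, we can fix $0<\theta_-<\theta_+$ such that, for all small $\eps$,
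\begin{equation}\label{eq:ends}
\xi_0\le-c\ \text{ at }\theta=\theta_-,\qquad\xi_0\ge c\ \text{ at }\theta=\theta_+.
\end{equation}
All estimates below are uniform for $\theta\in[\theta_-,\theta_+]$.

\smallskip\noindent\emph{Step 4: two steps of FRGD.}
Let $k_*=\lfloor\pi/(2\eps)\rfloor$, and let $\mathcal K$ be a compact neighborhood of $\x([0,\pi/2])$ on which $\rho,\omega>0$. Suppose that $k\le k_*$, and that $\x_j\in\mathcal K$ and $|\xi_j|\le1$ for all $j\le k$. We claim that
\begin{equation}\label{eq:sf}
\x_{k+1}=\x_k+\eps\mathcal V(\x_k)+O(\eps|\xi_k|+\eps^2),\qquad\xi_{k+1}=m_k\xi_k+O(\eps),
\end{equation}
where $m_k=4\omega(\x_k)-1$.

We argue by induction, carrying along the bound $|\gamma_n|\le4+\max_{\mathcal K}(|g|+|\tilde g|)$ for $3\le n\le2k+4$. Under this bound, the recurrence for $s_n$ is an $O(\eps)$ perturbation of $s_{n+1}=\frac32s_n-s_{n-1}$, whose matrix is conjugate to a rotation. Since $s_2,s_3=O(\eps)$, we have $s_n=O(\eps)$ for $O(1/\eps)$ steps. The other coordinates satisfy exactly
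\begin{align*}
\vu_{k+1}&=\vu_k+\eps[\gamma_{2k+3}(\vu_k+\vv_k)+\B\vv_k],&y_{n+1}&=y_n-\eps\ell\rho_nQ_n,\\
\vv_{k+1}&=\vv_k+\eps[\gamma_{2k+4}(\vv_k-\vu_{k+1})-\B\vu_{k+1}],&Q_{n+1}&=Q_n+\eps y_{n+1}/\rho_{n+1}.
\end{align*}
Because $\beta_{2k+3}=1+O(\eps)$, both $\|\vu_k\|^2$ and $\|\vv_k\|^2$ equal $N(\x_k)+O(\eps)$. Expanding $\rho_{n+1}=\beta_n\beta_{n+1}\rho_{n-1}$, first for $n=2k+3$ and then for $n=2k+4$, gives
\begin{align*}
\rho(\gamma_{2k+3}+\gamma_{2k+4})&=2(N+C)\gamma_{2k+3}+2D+2E+O(\eps),\\
\rho(\gamma_{2k+4}+\gamma_{2k+5})&=2(N-C)\gamma_{2k+4}-2D+2E+O(\eps),
\end{align*}
with coefficients evaluated at $\x_k$. By \eqref{eq:g}, the triple $(g+\tilde g,g-\tilde g,g+\tilde g)$ solves these equations without the error terms. The first equation multiplies a deviation from this triple by $(2N+2C-\rho)/\rho$. This factor has modulus at most $3$, which maintains the bound on $\gamma_{2k+4}$ and gives the first part of \eqref{eq:sf}. The second equation multiplies the deviation by $(2N-2C-\rho)/\rho$. The product of the two factors is $1-4\omega$, which gives the second part.

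\smallskip\noindent\emph{Step 5: choice of $\theta$.}
Fix a small $\kappa>0$. As long as $|\xi_k|\le2\kappa$, Gronwall's inequality and \eqref{eq:sf} give $\x_k=\x(k\eps)+O(\kappa+\eps)\in\mathcal K$. For small $\kappa$ and $\eps$, it then follows from \eqref{eq:nu2}, \eqref{eq:claim} and \eqref{eq:sf} that $m_k\ge-1+c$ and
\begin{equation}\label{eq:m}
m_k\ge\tfrac32\ \ (k\eps\le\tfrac\delta2),\qquad m_{k+1}\le m_k-\eps\ \ (\tfrac\delta2\le k\eps\le2\delta),\qquad m_k\le\tfrac12\ \ (k\eps\ge2\delta).
\end{equation}
Thus deviations are amplified at first and damped later. We use $\theta$ to cancel the amplified deviation.

Let $\Theta_\pm$ be the set of $\theta\in[\theta_-,\theta_+]$ for which there is $k\le k_*$ with
\[
\pm\xi_k>\kappa,\qquad\text{and}\qquad|\xi_j|<2\kappa,\quad m_j>1+\eps^{3/4}\quad\text{for all }j<k.
\]
Both sets are relatively open, and both are nonempty by \eqref{eq:ends}. They are disjoint: once $\pm\xi_j>\kappa$, this persists under the stated conditions, because $\kappa\eps^{3/4}$ exceeds the error in \eqref{eq:sf}. So some $\theta$ lies in neither set, and we fix it.

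Let $k_1$ be the first index with $m_k\le1+\eps^{3/4}$. By the choice of $\theta$, we have $|\xi_k|\le\kappa$ for $k\le k_1$, and \eqref{eq:m} shows that $k_1$ exists. By \eqref{eq:m} again, $m_k$ falls below $1-\eps^{3/4}$ within $O(\eps^{-1/4})$ further indices. Each of these increases $|\xi_k|$ by $O(\eps^{3/4})$, so $|\xi_k|\le\kappa+O(\eps^{1/2})$ throughout. From then on $|m_k|\le1-\eps^{3/4}$, and \eqref{eq:sf} preserves $|\xi_k|\le2\kappa$. Therefore $\x_{k_*}=\x(\pi/2)+O(\kappa+\eps)$.

\smallskip\noindent\emph{Step 6: explosion.}
Here $\mu=\eps^2\ell$. At $n=2k_*+2$ we have $\|\q_n\|=O(1/\eps)$, and all coordinates of $\w_n$ except the last are $O(1)$. By \eqref{eq:claim}, for small $\kappa$ and $\eps$,
\[
\sqrt\mu\,X_n=-\sqrt\ell\,y_nQ_n+O(\eps^2)>\sqrt2 .
\]
So Lemma~\ref{lem:ex} applies. Fix $\eps$. This strict inequality involves only finitely many steps, all with nonzero gradients, so it persists under small changes of $(\A,\w_0)$.

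The largest eigenvalue of $\A$ is $2$. We may therefore replace $\A$ by $(\bar\alpha/2)\A$ for some $\bar\alpha<2$. For any $L\ge\bar\alpha$, append one or more coordinates with eigenvalue $L$ and initial value zero. This changes neither $\mu$ nor $X_n$. The inequality again holds in a neighborhood of the enlarged pair, and Lemma~\ref{lem:ex} bounds $\Nex$ there by an absolute constant.
\end{proof}

\end{document}
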